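# On the Identifiability of Sparse ICA via Two- and Three-Variable Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis (ICA) cannot separate Gaussian sources unless the mixing matrix is restricted. Ng, Zheng, Dong, and Zhang showed that sparsity is enough under three assumptions: structural variability, permutability to triangular form, and faithfulness. We give a short, self-contained proof of their theorem, with the same hypotheses and conclusion. Faithfulness allows us to evaluate covariance constraints at any convenient matrix supported within the true one, and the identity matrix with one or two extra ones suffices. The proof consists of one determinant identity, two small evaluations, and a count of nonzero entries. It needs no dimension theory, support rotations, d-separation, or characterization of Markov equivalence.

## 1 Introduction

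Independent component analysis (ICA) [2] seeks to recover independent sources from their linear mixtures. If the sources are Gaussian, the data reveal only a covariance matrix, which determines the mixing matrix only up to an orthogonal factor. One remedy is to exploit sparsity, since a rotation tends to destroy zeros. This idea has been studied for random mixing matrices [1] and under deterministic conditions on the support [12].

Ng et al. [7, Theorem 1] proved identifiability under a mild support condition, *structural variability*, together with a triangularity assumption and faithfulness. Their proof compares the sets of covariance matrices generated by two supports. It computes the dimensions of these sets from Jacobian ranks [4] and shows that the sets coincide by passing to Markov equivalence of directed acyclic graphs (DAGs) [10]. It then recovers the support from a theorem of Ghassami et al. [6] that rests on support rotations. A shorter derivation can be assembled from results of Raskutti and Uhler [9] and Chickering [3], but that derivation still depends on the theory of conditional independence in DAG models.

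We prove the theorem directly by elementary linear algebra. A zero in a triangular factor of the covariance matrix forces a minor to vanish. By faithfulness, the same minor vanishes for every mixing matrix supported within the true one. We may therefore discard all but one or two off-diagonal entries, and the minor becomes a determinant of order at most two. Section 3.3 compares this argument with the earlier ones and identifies the ideas it borrows from them.

## 2 Problem Setting

Let $\mathbf{x}=\tilde{\mathbf{A}}\mathbf{s}$, where $\mathbf{s}$ has $n$ independent standardized components and $\tilde{\mathbf{A}}\in\mathbb{R}^{n\times n}$ is non-singular. The covariance matrix of $\mathbf{x}$ is $\tilde{\mathbf{A}}\tilde{\mathbf{A}}^\top$. We write $\hat{\mathbf{A}}\sim\tilde{\mathbf{A}}$ when one matrix is obtained from the other by permuting columns and changing their signs. The task is to recover $\tilde{\mathbf{A}}$ from the covariance matrix up to this relation.

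**Notations.** The entries of $\mathbf{A}$ are $a_{i,j}$. The set of its nonzero positions is $\operatorname{supp}(\mathbf{A})$, and $\|\mathbf{A}\|_0$ is the size of this set. We write $\mathbf{e}_i$ for the $i$-th standard basis vector, and $\mathbf{E}_{i,j}$ for the matrix with a one in position $(i,j)$ and zeros elsewhere. A pair $\{p,q\}$ of distinct indices is *linked* in $\mathbf{A}$ if $a_{p,q}\neq0$ or $a_{q,p}\neq0$.

## 3 Identifiability Result via Test Matrices

Section 3.1 introduces the constraints and the matrices at which we evaluate them. Section 3.2 states the theorem, and Section 3.3 relates the argument to earlier work. Complete proofs appear in Appendices A and B.

### 3.1 Equality Constraints Arising from Triangular Factors

We use the following notion from [7].

**Definition 1 (Covariance Set).** For a set $\boldsymbol{\xi}$ of matrix positions, let
$$
\mathbf{\Sigma}(\boldsymbol{\xi})=\{\mathbf{M}\mathbf{M}^\top:\ \mathbf{M}\in\mathbb{R}^{n\times n}\text{ non-singular},\ \operatorname{supp}(\mathbf{M})\subseteq\boldsymbol{\xi}\}.
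$$

Equality constraints are polynomial equations in the entries of a covariance matrix. A support $\boldsymbol{\xi}$ *imposes* a constraint if the constraint holds throughout $\mathbf{\Sigma}(\boldsymbol{\xi})$.

We need only one family of constraints. For $p<q$, let $\Delta_{p,q}(\mathbf{S})$ be the minor of $\mathbf{S}$ with rows $1,\dots,p-1,q$ and columns $1,\dots,p-1,p$. We also set $\Delta_{q,p}=\Delta_{p,q}$. The classical formula for the entries of a Cholesky factor reads as follows.

**Lemma 1 (Minors of a Triangular Factorization).** *If $\mathbf{L}$ is lower triangular and $p<q$, then*
$$
\Delta_{p,q}(\mathbf{L}\mathbf{L}^\top)=(l_{1,1}\cdots l_{p-1,p-1})^2\,l_{p,p}\,l_{q,p}.
$$

Thus $\Delta_{p,q}=0$ is the equality constraint imposed by a zero in position $(q,p)$ of a lower triangular support. For instance, the equality constraint $\Sigma_{1,1}\Sigma_{2,3}-\Sigma_{1,2}\Sigma_{1,3}=0$ in [7, Example 1] is $\Delta_{2,3}=0$.

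We will evaluate these minors at two kinds of matrices.

**Lemma 2 (Test Matrices).**

*(a) Let $p\neq q$ and $\mathbf{M}=\mathbf{I}+\mathbf{E}_{p,q}$. Then $\mathbf{M}$ is non-singular and $\Delta_{p,q}(\mathbf{M}\mathbf{M}^\top)\neq0$.*

*(b) Let $i,j,k$ be distinct indices of which $i$ is the smallest. Let $u\in\{i,j\}$ and $\mathbf{M}=\mathbf{I}+\mathbf{E}_{i,j}+\mathbf{E}_{k,u}$. Then $\mathbf{M}$ is non-singular, and both $\Delta_{i,k}(\mathbf{M}\mathbf{M}^\top)$ and $\Delta_{j,k}(\mathbf{M}\mathbf{M}^\top)$ are nonzero.*

### 3.2 Identifiability Result

The three assumptions are those of [7].

**Assumption 1 (Structural Variability).** For any two distinct columns of $\mathbf{A}$, there are at least two rows in which exactly one of the two columns is nonzero.

**Assumption 2 (Permutations to Lower Triangular Matrix).** We have $\mathbf{A}=\mathbf{P}_1\mathbf{T}\mathbf{P}_2^\top$ for some lower triangular $\mathbf{T}$ and permutation matrices $\mathbf{P}_1,\mathbf{P}_2$.

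**Assumption 3 (Faithfulness).** Every equality constraint satisfied by $\mathbf{A}\mathbf{A}^\top$ is imposed by $\operatorname{supp}(\mathbf{A})$.

**Remark 1.** Ng et al. treat the equality constraints as a finite family, which they do not list. We apply Assumption 3 only to the equations $\Delta_{p,q}=0$, after relabeling the observed variables. By Lemma 1 and Cholesky factorization, each such equation defines, among positive definite matrices, the covariance set of a triangular support with a single entry removed. Our argument therefore does not depend on which defining equations are chosen for the family.

**Theorem 1 (Identifiability with Sparsity; Ng et al. [7]).** *Let $\tilde{\mathbf{A}}$ be non-singular and satisfy Assumptions 1, 2, and 3. Then every solution $\hat{\mathbf{A}}$ of*
$$
\min_{\mathbf{A}\in\mathbb{R}^{n\times n}}\|\mathbf{A}\|_0\quad\text{subject to}\quad\mathbf{A}\mathbf{A}^\top=\tilde{\mathbf{A}}\tilde{\mathbf{A}}^\top\ \text{ and }\ \mathbf{A}\text{ satisfies Assumption 2}\tag{1}
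$$
*satisfies $\hat{\mathbf{A}}\sim\tilde{\mathbf{A}}$.*

The idea is to order the variables so that the solution is lower triangular. The two-variable test and minimality show that the solution and the true matrix have the same linked pairs. If the true matrix had a nonzero entry above the diagonal, structural variability would supply a third index, and the three-variable test would produce a pair linked only in the solution. Hence both matrices are lower triangular, and so they agree up to column signs.

### 3.3 Connection with Earlier Arguments

**The original proof.** Ng et al. [7] establish in turn that the two supports have the same equality constraints, the same covariance set, and the same columns. We retain only their first step, the use of faithfulness to transfer constraints, and their last, the uniqueness of a triangular factor. Lemma 2 and the count of linked pairs replace everything in between.

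**Causal discovery.** As Ng et al. explain, $\tilde{\mathbf{A}}\tilde{\mathbf{A}}^\top$ can be read as the precision matrix of a Gaussian DAG model. The shortest route to Theorem 1 that we know from existing results starts there and has three stages before the same Cholesky step.

1. Convert Assumption 3 into faithfulness to the DAG. This uses the correspondence between vanishing minors, conditional independence, and d-separation, including the completeness of d-separation [5].
2. Apply Raskutti and Uhler [9, Lemma 2.2(c) and Section 4] to place every sparsest Cholesky factor in the true Markov equivalence class. This relies on the description of that class by skeletons and v-structures [10].
3. Observe that structural variability excludes covered edges, so that the class has a single member by Chickering [3, Lemma 2].

Our proof uses none of these results, but it owes an idea to each stage. Exhibiting a dependence in a model with most edges switched off is familiar from completeness proofs for d-separation [5]. Counting linked pairs is the skeleton argument of [9]. Our extremal choice of an entry above the diagonal is a variant of the Find-Edge procedure of [3]. The simplification comes from applying the first idea directly to the minors of one fixed factorization. No path on more than three variables is then needed, and a single $2\times2$ determinant handles both ways in which two column supports can differ.

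**Recent related results.** Oh et al. [8] study a relaxation of the sparsest Cholesky problem, taking it as an assumption that the true equivalence class is the sparsest. Zheng et al. [11] obtain identifiability from pairwise distinct column supports of a Jacobian. They require the active entries in each row to be linearly independent functions. This fails for a constant matrix with two nonzero entries in a row, so their result does not contain Theorem 1.

## 4 Conclusion

The identifiability theorem of Ng et al. follows from evaluating Cholesky minors at matrices that differ from the identity in at most two entries. The proof also shows that faithfulness is needed only for these minors. Like the original theorem, it concerns the population covariance matrix and requires Assumption 2 of both the true matrix and its competitors.

## References

[1] N. Abrahamsen and P. Rigollet. Sparse Gaussian ICA. arXiv:1804.00408, 2018.

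[2] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36(3):287–314, 1994.

[3] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Uncertainty in Artificial Intelligence*, 1995. arXiv:1302.4938.

[4] D. Geiger, D. Heckerman, H. King, and C. Meek. Stratified exponential families: Graphical models and model selection. *Annals of Statistics*, 29(2):505–529, 2001.

[5] D. Geiger and J. Pearl. On the logic of causal models. In *Uncertainty in Artificial Intelligence*, 1988.

[6] A. Ghassami, A. Yang, N. Kiyavash, and K. Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. In *International Conference on Machine Learning*, 2020.

[7] I. Ng, Y. Zheng, X. Dong, and K. Zhang. On the identifiability of sparse ICA without assuming non-Gaussianity. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2408.10353.

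[8] S. Oh, S.-Y. Oh, and G. Park. Relaxed sparsest-permutation formulation for causal discovery at scale. arXiv:2605.05568, 2026.

[9] G. Raskutti and C. Uhler. Learning directed acyclic graphs based on sparsest permutations. arXiv:1307.0366. Journal version in *Stat*, 2018; our numbering follows the preprint.

[10] T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Uncertainty in Artificial Intelligence*, 1990.

[11] Y. Zheng, D. Klindt, R. Balestriero, and B. Schölkopf. DSReg: Provably recovering individual world latents without reconstruction. arXiv:2610.09457, 2026.

[12] Y. Zheng, I. Ng, and K. Zhang. On the identifiability of nonlinear ICA: Sparsity and beyond. In *Advances in Neural Information Processing Systems*, 2022. arXiv:2206.07751.

# Appendices

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

Let $\mathbf{X}$ and $\mathbf{Y}$ be the submatrices of $\mathbf{L}$ on columns $1,\dots,p$, with rows $1,\dots,p-1,q$ and rows $1,\dots,p$, respectively. The first $p$ rows of $\mathbf{L}$ vanish beyond column $p$, so $\Delta_{p,q}(\mathbf{L}\mathbf{L}^\top)=\det(\mathbf{X}\mathbf{Y}^\top)$. Both $\mathbf{X}$ and $\mathbf{Y}$ are lower triangular, and multiplying their diagonal entries gives the formula. ∎

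### A.2 Proof of Lemma 2

The matrix $\mathbf{S}=\mathbf{M}\mathbf{M}^\top$ lists the inner products of the rows of $\mathbf{M}$. For any index other than the two or three named ones, the corresponding row and column of both $\mathbf{M}$ and $\mathbf{S}$ are those of the identity. Deleting these indices changes neither $\det\mathbf{M}$ nor the minors in question.

**Part (a).** Rows $q$ and $p$ of $\mathbf{M}$ are $\mathbf{e}_q$ and $\mathbf{e}_p+\mathbf{e}_q$. They are linearly independent, and $\Delta_{p,q}(\mathbf{S})=s_{p,q}=1$.

**Part (b).** Rows $j$, $i$, and $k$ of $\mathbf{M}$ are $\mathbf{e}_j$, $\mathbf{e}_i+\mathbf{e}_j$, and $\mathbf{e}_k+\mathbf{e}_u$. They are linearly independent, and give $s_{i,i}=2$, $s_{i,j}=s_{i,k}=1$, and $s_{j,k}\in\{0,1\}$. Since $i$ is the smallest of the three indices,
$$
\Delta_{i,k}(\mathbf{S})=s_{i,k}=1,\qquad
\Delta_{j,k}(\mathbf{S})=s_{i,i}s_{j,k}-s_{i,j}s_{i,k}=2s_{j,k}-1=\pm1.\qquad∎
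$$

## B Proof of Theorem 1

**Normalization.** The hypotheses and the conclusion are unaffected if we permute the rows of both matrices in the same way, or permute the columns of either. By Assumption 2 we may therefore turn $\hat{\mathbf{A}}$ into a lower triangular matrix $\mathbf{L}$. The true matrix still has the form $\mathbf{P}_1\mathbf{T}\mathbf{P}_2^\top$, and we permute its columns to obtain $\mathbf{A}=\mathbf{P}_1\mathbf{T}\mathbf{P}_1^\top$. There is then a total order $\prec$ on the indices, possibly different from $<$, such that
$$
a_{p,q}\neq0\ \text{ and }\ p\neq q\quad\Longrightarrow\quad q\prec p.\tag{2}
$$
Since $\mathbf{L}\mathbf{L}^\top=\mathbf{A}\mathbf{A}^\top$ is non-singular, so are the triangular matrices $\mathbf{L}$ and $\mathbf{T}$. Hence $\mathbf{L}$ and $\mathbf{A}$ have no zeros on the diagonal. Since the true matrix is feasible in Problem (1), we also have $\|\mathbf{L}\|_0\leq\|\mathbf{A}\|_0$.

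Faithfulness enters through the following rule. For every non-singular $\mathbf{M}$ with $\operatorname{supp}(\mathbf{M})\subseteq\operatorname{supp}(\mathbf{A})$,
$$
\Delta_{p,q}(\mathbf{M}\mathbf{M}^\top)\neq0\quad\Longrightarrow\quad\{p,q\}\text{ is linked in }\mathbf{L}.\tag{3}
$$
Indeed, if the pair is not linked in $\mathbf{L}$, then $\mathbf{A}\mathbf{A}^\top=\mathbf{L}\mathbf{L}^\top$ satisfies $\Delta_{p,q}=0$ by Lemma 1. By Assumption 3, so does $\mathbf{M}\mathbf{M}^\top$.

**Step 1: $\mathbf{A}$ and $\mathbf{L}$ have the same linked pairs.** If $a_{p,q}\neq0$ with $p\neq q$, then $\mathbf{I}+\mathbf{E}_{p,q}$ is supported within $\operatorname{supp}(\mathbf{A})$. By Lemma 2(a) and (3), every pair linked in $\mathbf{A}$ is therefore linked in $\mathbf{L}$. By (2), $\mathbf{A}$ has exactly $\|\mathbf{A}\|_0-n$ linked pairs, while $\mathbf{L}$ has $\|\mathbf{L}\|_0-n\leq\|\mathbf{A}\|_0-n$. The two sets of pairs are thus equal.

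**Step 2: $\mathbf{A}$ is lower triangular.** Suppose not, and let $i$ be the first row with a nonzero entry to the right of the diagonal. Among the indices $j>i$ with $a_{i,j}\neq0$, choose the last in the order $\prec$. By (2), $j\prec i$.

Columns $i$ and $j$ are both nonzero in row $i$. By Assumption 1 their supports differ in at least two rows, hence in some row $k\notin\{i,j\}$. Write $\{u,v\}=\{i,j\}$ so that
$$
a_{k,u}\neq0\qquad\text{and}\qquad a_{k,v}=0.
$$
We have $k>i$, since otherwise $k<i\leq u$ and the entry $a_{k,u}$ contradicts the choice of $i$.

The matrix $\mathbf{I}+\mathbf{E}_{i,j}+\mathbf{E}_{k,u}$ is supported within $\operatorname{supp}(\mathbf{A})$. By Lemma 2(b) and (3), the pair $\{v,k\}$ is linked in $\mathbf{L}$, and so in $\mathbf{A}$ by Step 1. As $a_{k,v}=0$, this means $a_{v,k}\neq0$.

Now (2) gives $u\prec k\prec v$. Since $j\prec i$, we must have $u=j$ and $v=i$. Thus $k>i$, $a_{i,k}\neq0$, and $j\prec k$, which contradicts the choice of $j$.

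**Step 3: $\mathbf{A}$ and $\mathbf{L}$ agree up to column signs.** The matrix $\mathbf{L}^{-1}\mathbf{A}$ is lower triangular by Step 2, and it is orthogonal because $\mathbf{A}\mathbf{A}^\top=\mathbf{L}\mathbf{L}^\top$. Its inverse is then both lower and upper triangular, so it is diagonal, with entries $\pm1$. Undoing the normalization gives $\hat{\mathbf{A}}\sim\tilde{\mathbf{A}}$. ∎
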